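# How stable is a monotone single-index propensity score? A two-covariate example with a sharp $(\log n)^{-2}$ resampling threshold

Claude

*Autonomous unpublished manuscript*

Qin, Yu, Li, Liu and Chen stabilize the augmented inverse weighting estimator by fitting a monotone single-index propensity score by maximum likelihood. They prove asymptotic linearity when the outcome model is also correct. We determine how much stability remains without that assumption, in an example with one continuous and one binary covariate. The propensity model is correct, with a smooth increasing link and strict overlap. The response is bounded, and its linear working model is misspecified so that an explicit constant is nonzero. We replace a fraction $p_n$ of the observations by fresh ones. The change in the estimate is negligible relative to its error if and only if $p_n\log^2 n\to0$. The old and new errors are asymptotically independent if and only if $p_n\log^2n\to\infty$. We obtain the joint limit throughout the transition. Consequently, U-statistics of order $o(\log^2n)$ explain a vanishing share of the variance of any bounded continuous nonconstant function of the normalized error, and this order is sharp. In the same example, the bootstrap distribution is centered at the true mean, and its median converges faster than the estimator itself.

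**Keywords:** Bootstrap; Inverse weighting; Missing data; Noise sensitivity; Profile likelihood; Single-index model.

## 1. Introduction

Weighting by an estimated propensity score is a standard remedy for missing responses and confounded treatments. Suppose that $n$ subjects provide independent copies of $(X,\Delta,\Delta Y)$. Here $X$ is a covariate vector, $\Delta$ indicates that the response $Y$ is observed, and $Y$ is independent of $\Delta$ given $X$. The target is $\mu=E(Y)$. Given estimates of $\pi_0(x)=P(\Delta=1\mid X=x)$ and of a working regression $\psi(x)$, the augmented inverse weighting estimator (AIWE; [1]) is

$$\widehat\mu=\frac1n\sum_{i=1}^n\Big[\widehat\psi(X_i)+\frac{\Delta_i}{\widehat\pi(X_i)}\{Y_i-\widehat\psi(X_i)\}\Big].\tag{1}$$

Qin et al. [2] take the propensity score to be an unknown nondecreasing function of a linear index, and they maximize the likelihood over both. Their Theorem 3 makes $\widehat\mu$ asymptotically linear when the propensity and outcome models are both correct. They also argue that the monotone fit limits the effect of individual observations, describe the AIWE as doubly robust, and compute its standard errors by the bootstrap.

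How far does this stability extend when only the propensity model is correct? A direct test is to replace a fraction $p_n$ of the sample and refit. An asymptotically linear estimator with a fixed influence function moves by a negligible fraction of its standard error whenever $p_n\to0$. Its error becomes independent of the old one only when almost the whole sample is replaced.

We construct an example with two covariates, a smooth link and a misspecified linear outcome model in which the AIWE behaves very differently. The link may be logistic. The error has order $n^{-4/9}$, and on that scale we prove three results.

1. The passage from stability to independence occurs exactly at $p_n\asymp(\log n)^{-2}$, with an explicit joint limit.
2. No higher-order expansion of degree $o(\log^2n)$ can replace the linear expansion of [2].
3. Bootstrap replicates are asymptotically independent of the original estimate, and their median has error $o_p(n^{-4/9})$.

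All three follow from one theorem on several reweightings of the same data.

The likelihood estimator of the index goes back to Cosslett [3]. An $n^{-1/3}$ error bound appears in [4], and root-$n$ alternatives based on score equations appear in [5, 6]. Simulations discussed in [6] suggest that the least squares version is slightly slower than root-$n$. These works concern a single fit. We derive the law of a single fit because it sets the scale, but our contribution is the dependence between fits. Isotonic calibration of a separately estimated score can give asymptotically linear estimators [7]; there the index is not chosen by the isotonic likelihood.

The bootstrap is inconsistent for the maximum score and Grenander estimators [8, 9]. In those problems, the limiting criterion of a replicate still contains the Gaussian process of the original sample. Here that dependence disappears. Aggregating unstable estimators can reduce their variance [10], and averaging over many disjoint subsamples can improve a cube-root rate [11]. Here ordinary full-size bootstrap samples improve the rate.

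Noise sensitivity and its link with polynomial degree are due to Benjamini, Kalai and Schramm [12]. A resampling threshold for eigenvectors of random matrices is given in [13]. The idea closest to our proof is the observation of Tsirelson and Warren that information attached to a Brownian minimum is destroyed by any fixed amount of noise; see [14]. We need a quantitative version for vanishing noise. We obtain it by combining the Bessel description of a Brownian extremum, used as in [15], with the classical wedge exponent of planar Brownian motion [16].

Section 2 describes the example and the estimators. Section 3 gives the joint limit and the lower bound, and Section 4 treats the bootstrap. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Estimation Methods for Reweighted Samples

### 2.1. The Example

Let $U$ be uniform on $[0,1]$, and let $Z$ be an independent random sign. The covariates are $X=(X_1,X_2)=(U-\beta_0Z,Z)$, and

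$$\pi_0(X)=\theta_0(X_1+\beta_0X_2)=\theta_0(U).$$

The link $\theta_0$ is twice continuously differentiable, with $0<\theta_0<1$ and $\theta_0'>0$ on $[0,1]$. The logistic, probit and complementary log-log links all qualify. With a compact parameter interval, Conditions 1–3 of [2] hold.

The response is bounded and has a smooth regression function. The working model is $\psi(x)=\gamma_0+\gamma_1x_1+\gamma_2x_2$.

### 2.2. Estimation of $\beta$, $\psi$ and $\mu$

Take a pool of $2n$ independent observations. A vector $a$ of nonnegative integers describes the sample that contains $a_i$ copies of observation $i$. The original sample has $a_i=1(i\le n)$. Deletion, replacement and bootstrap sampling correspond to other choices of $a$.

We apply the method of [2] to this sample. First, $(\widehat\theta,\widehat\beta)$ is any measurable maximizer of

$$\sum_i a_i\big[\Delta_i\log\theta(X_{i1}+\beta X_{i2})+(1-\Delta_i)\log\{1-\theta(X_{i1}+\beta X_{i2})\}\big]\tag{2}$$

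over $\beta$ and nondecreasing $\theta:\mathbb R\to[0,1]$. Next, $\widehat\psi$ is fitted by least squares with weights $a_i\Delta_i(1-\widehat\pi_i)/\widehat\pi_i^2$, where $\widehat\pi_i$ is the fitted score. Finally, $\widehat\mu$ is the $a$-weighted version of (1), with $0/0=0$.

For several vectors $a^1,\dots,a^J$, write $\widehat\beta_j$ and $\widehat\mu_j$ for the estimates. Define the effective sample sizes $m_j$ and the angles $\phi_{jk}$ by

$$m_j=\frac{(\sum_i a_i^j)^2}{\sum_i(a_i^j)^2},\qquad \cos\phi_{jk}=\frac{\langle a^j,a^k\rangle}{\|a^j\|_2\|a^k\|_2}.$$

We assume that the weights are at most $\log n$, that $m_j/n\to r_j>0$, and that

$$\phi_{jk}\log n\to\lambda_{jk}\in[0,\infty].$$

The assumptions on the design, the response and the weights are collected in the Appendix as Conditions 1, 2 and 3, respectively.

## 3. Joint Asymptotic Behavior of the Estimators

Below, $\pi$ without a subscript or hat is the circle constant.

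**Theorem 1.** *Assume Conditions 1 and 3. There is a constant $c_0\in(0,\infty)$, depending only on $\theta_0$, such that*

$$\big(m_j^{4/9}(\widehat\beta_j-\beta_0)\big)_{j\le J}\ \xrightarrow{d}\ c_0(S_j)_{j\le J},\qquad S_j=\operatorname*{argmax}_{s\in\mathbb R}\{\mathbb W_j(s)-s^2\}.$$

*Here $(\mathbb W_1,\dots,\mathbb W_J)$ is a two-sided Brownian motion with standard coordinates and correlations*

$$\operatorname{corr}(\mathbb W_j,\mathbb W_k)=\exp\Big(-\frac{\lambda_{jk}}{9\pi}\Big).\tag{3}$$

**Remark 1.** Two weighted sample means have correlation $\cos\phi_{jk}$. In (3), every fixed positive angle gives independence. This cannot be seen from a single fit, since each $S_j$ has Chernoff's distribution whatever the angles are.

Let $\psi^*$ minimize $E[\{1-\pi_0(X)\}\pi_0(X)^{-1}\{Y-\psi(X)\}^2]$ over the working model. Put

$$\Gamma=E\Big[Z\,\frac{\theta_0'(U)}{\theta_0(U)}\{Y-\psi^*(X)\}\Big].$$

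**Theorem 2.** *Under Conditions 1–3,*

$$\widehat\mu_j-\mu=-\Gamma(\widehat\beta_j-\beta_0)+o_p(n^{-4/9}).$$

*Hence $\big(m_j^{4/9}(\widehat\mu_j-\mu)\big)_{j\le J}$ converges in distribution to $c_1(S_j)_{j\le J}$, where $c_1=|\Gamma|c_0$.*

**Remark 2.** A correct outcome model gives $\Gamma=0$, in agreement with [2]. One omitted interaction is enough to make $\Gamma\neq0$. Take $\theta_0(u)=e^u/(1+e^u)$ and $Y=UZ$. Then $\psi^*(X)=\bar uZ$, where $\bar u$ is the mean of the density on $[0,1]$ proportional to $(1-\theta_0)/\theta_0$. Moreover, $\Gamma=\int_0^1(u-\bar u)\{1-\theta_0(u)\}du$. This is a positive multiple of the covariance of $u$ and $\theta_0(u)$ under that density, so $\Gamma>0$.

**Corollary 1.** *Assume Conditions 1 and 2 and $\Gamma\ne0$. Compute $\widetilde\mu$ after replacing $np_n$ observations, chosen independently of the data, by fresh ones. If $p_n\log^2n\to t\in[0,\infty]$, then*

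$$n^{4/9}(\widehat\mu-\mu,\ \widetilde\mu-\mu)\xrightarrow{d}c_1(S_1,S_2),\qquad \operatorname{corr}(\mathbb W_1,\mathbb W_2)=e^{-\sqrt{2t}/(9\pi)}.$$

*For an arbitrary sequence $p_n$:*

*(a) $\widetilde\mu-\widehat\mu=o_p(n^{-4/9})$ if and only if $p_n\log^2n\to0$;*

*(b) the two normalized errors are asymptotically independent if and only if $p_n\log^2n\to\infty$.*

*The same holds for deletion of a fraction $p_n\to0$, with $\sqrt t$ in place of $\sqrt{2t}$.*

One might hope to recover the expansion of [2] by adding higher-order terms. Let $\mathcal H_d$ consist of all sums of square-integrable functions that each involve at most $d$ observations. It contains the U-statistics of order $d$, even with kernels that depend on $n$ and on the true distribution.

**Theorem 3.** *Assume Conditions 1 and 2 and $\Gamma\neq0$. Let $G_n=g\{n^{4/9}(\widehat\mu-\mu)\}$, where $g$ is bounded, continuous and nonconstant. Then*

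$$\inf_{V\in\mathcal H_{d_n}}\frac{E(G_n-V)^2}{\operatorname{var}(G_n)}\longrightarrow\begin{cases}1,& d_n/\log^2n\to0,\\ 0,& d_n/\log^2n\to\infty.\end{cases}$$

## 4. Application to the Bootstrap

Let $\widehat\mu_1^*,\widehat\mu_2^*,\dots$ be computed from independent bootstrap samples of size $n$, refitting the index each time.

**Corollary 2.** *Assume Conditions 1 and 2 and $\Gamma\ne0$. For every fixed $J$,*

$$n^{4/9}(\widehat\mu-\mu,\ \widehat\mu_1^*-\mu,\dots,\widehat\mu_J^*-\mu)\xrightarrow{d}c_1(S_0,\ 2^{4/9}S_1,\dots,2^{4/9}S_J),$$

*where $S_0,\dots,S_J$ are independent Chernoff variables. Moreover,*

$$\sup_x\big|P\{n^{4/9}(\widehat\mu_1^*-\mu)\le x\mid\text{data}\}-P(2^{4/9}c_1S_0\le x)\big|\xrightarrow{p}0.\tag{4}$$

*In particular:*

*(a) the median of the bootstrap distribution equals $\mu+o_p(n^{-4/9})$;*

*(b) every equal-tailed percentile interval of fixed positive nominal level has coverage tending to one;*

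*(c) the ratio of the bootstrap interquartile range to the sampling interquartile range tends in probability to $2^{4/9}$.*

**Remark 3.** The centering in (4) is at the unknown $\mu$, not at $\widehat\mu$. The average of $J$ replicates has limiting variance $2^{8/9}/J$ times that of $\widehat\mu$, so two replicates already improve on the original estimate.

## 5. Concluding remarks

In this example the AIWE remains consistent under a misspecified outcome model. Its leading error, however, is redrawn when a vanishing fraction of the sample changes. The cause is the maximization of the profile likelihood over the index. Near its maximum, that criterion depends on the fine structure of the data at the boundaries of the isotonic blocks. A small perturbation moves those boundaries to places where the fine structure is independent.

The results concern the joint maximum likelihood fit and the design of Section 2.1. They do not cover the faster algorithm of [2], which takes the index from a parametric fit. They are also asymptotic: the factor $9\pi$ in (3) suggests that the loss of correlation emerges slowly. We have not determined the exact rate of the bootstrap median.

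## Appendix: Proofs of Theorems

### Technical Conditions

**Condition 1.** The distribution of $(X,\Delta)$ is that of Section 2.1, and $\beta$ ranges over a fixed interval with $\beta_0$ in its interior.

**Condition 2.** The response $Y$ is bounded and independent of $\Delta$ given $X$. For $z=\pm1$, the function $u\mapsto E(Y\mid U=u,Z=z)$ is continuously differentiable on $[0,1]$.

**Condition 3.** The number $J$ is fixed, and the $a^j$ are nonrandom vectors of $2n$ integers in $[0,\log n]$. They satisfy $m_j/n\to r_j>0$ and $\phi_{jk}\log n\to\lambda_{jk}\in[0,\infty]$.

The ratio $m_j/(2n)$ is the squared cosine of the angle between $a^j$ and $(1,\dots,1)$. Hence $\lambda_{jk}<\infty$ implies $r_j=r_k$.

Theorems 1 and 2 extend to random weights that are independent of the data and satisfy Condition 3 in probability. To see this, condition on the weights along almost surely convergent subsequences.

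### Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following known facts.

**(F1)** The empirical distribution function $F_k$ of $k$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that $P\{\sup_t|k(F_k(t)-t)-\sqrt k\,\mathbb B(t)|>C\log k+x\}\le Ce^{-cx}$ [17].

**(F2)** The maximizer $\tau$ of a Brownian motion $B$ on a compact interval has a density. Given $\tau$, the paths $v\mapsto B(\tau)-B(\tau\pm v)$ are independent meanders. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process started at zero and run for the same time [18, 19].

**(F3)** A row sum of centered 1-dependent variables is asymptotically normal if its variance converges and the sum of the third absolute moments tends to zero [20].

**(F4)** Continuous processes on $[-R,R]$ with $F(0)=0$ and $E|F(s)-F(s')|^4\le K|s-s'|^2$ form a tight family. They satisfy $P(\sup|F|>x)\le CKR^2/x^4$ [21].

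**(F5)** Let $W,W'$ be copies of a vector Brownian motion with correlation $\rho$. For square-integrable $f,g$ with Wiener chaos components $f_k,g_k$, we have $\operatorname{cov}\{f(W),g(W')\}=\sum_{k\ge1}\rho^kE\{f_k(W)g_k(W)\}$ [22].

**(F6)** Brownian motion minus a parabola has an almost surely unique maximizer. Chernoff's distribution has a positive symmetric density and finite variance [23].

Let $W_+,W_-$ be independent standard two-sided Brownian motions. Fix an integer $T\ge1$ and a curvature $\kappa$ in a compact subset of $(0,\infty)$. Define

$$B_\delta(y)=\frac{W_+(y-\delta)+W_-(y+\delta)}{\sqrt2},\qquad M_x(\delta)=\max_{|y-x|\le T}\{B_\delta(y)-\kappa(y-x)^2\},$$

and $D_x(\delta)=M_x(\delta)-M_x(0)$. This variable depends only on the increments of $W_\pm$ within distance $T+|\delta|$ of $x$.

Each $B_\delta$ is centered and has standard Brownian increments, so $ED_x(\delta)=0$. Shifting $W_+$ and $W_-$ in opposite directions shows that $\delta\mapsto D_x(\delta)$ has stationary increments. Exchanging them shows that its law is invariant under $\delta\mapsto-\delta$. Together these facts imply that $D_x(\delta)$ has a symmetric distribution.

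A maximizer at distance at least $h$ from $x$ forces $B_\delta(x+v)-B_\delta(x)\ge\kappa(h^2+h|v|)/2$ for some $v$. Therefore

$$P(\text{a maximizer is at distance at least }h\text{ from }x)\le2e^{-\kappa^2h^3/2}.\tag{5}$$

Put $B=B_0$ and $A=(W_+-W_-)/\sqrt2$. These are independent Brownian motions, and $B_\delta=\mathcal T_\delta[B,A]$, where

$$\mathcal T_\delta[f,A](y)=\tfrac12\{f(y-\delta)+f(y+\delta)+A(y-\delta)-A(y+\delta)\}.$$

In the next two lemmas, a prime refers to a second pair $W'_\pm$ and a curvature $\kappa'$. The second pair has correlation $\cos\phi$ with the first, where $0\le\phi\le\pi/2$.

**Lemma 1.** *Uniformly in $x,T,\kappa,\kappa'$ and $\phi$, we have $ED_x(\delta)^4\le C\delta^2$. If $|\delta|\le1$, then also $|E\{D_x(\delta)D'_{x+h}(\delta)\}|\le C|\delta|e^{-c|h|^3}$.*

*Proof.* Take $x=0$ and $\delta>0$, and let $\tau$ attain $M_0(0)$. Write $\omega(y)=\sup_{|v|\le\delta}|B(y+v)-B(y)|$. Then

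$$-D_0(\delta)\le\omega(\tau)+\tfrac12|A(\tau-\delta)-A(\tau+\delta)|.$$

Since $A$ is independent of $\tau$ and $D_0(\delta)$ is symmetric, it suffices to show that $E\omega(\tau)^4\le C\delta^2$.

First let $\tau^\circ$ maximize $B$, without drift, on $[0,1]$. We claim that $E\omega(\tau^\circ)^k\le C_k\delta^{k/2}$ for every $k$. For $\delta\ge1$ this follows by bounding $\omega(\tau^\circ)$ by the oscillation on $[-\delta,1+\delta]$.

For $\delta<1$, divide $[0,1]$ into $I=\lceil1/\delta\rceil$ equal cells. Let $\omega_i$ be the oscillation over cell $i$ enlarged by two cells on each side. If $\tau^\circ$ lies in cell $i$, the path cannot rise by more than $\omega_i$ as it moves away from either end of the enlarged cell within $[0,1]$. Independent increments and the reflection principle give

$$E\omega(\tau^\circ)^k\le C\sum_{i=1}^I\frac{E\{\omega_i^k(1+\omega_i/\sqrt\delta)^2\}}{\sqrt{i(I+1-i)}}\le C_k\delta^{k/2}.$$

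Now restore the drift. On $\{\tau\in[i,i+1]\}$, the point $\tau$ maximizes the drifted path over that interval. A drift applied only on this interval has a Cameron–Martin density with $L_2$ norm at most $e^{C(1+i^2)}$. It changes $\omega$ by at most $C(1+|i|)\sqrt\delta$. Two applications of the Cauchy–Schwarz inequality, together with (5), give

$$E\{\omega(\tau)^4;\ \tau\in[i,i+1]\}\le C\delta^2e^{Ci^2-c|i|^3}.$$

Summing over $i$ proves the first bound.

For $|h|<9$ the second bound follows from the first. Otherwise, shrink both windows to half-width $\min(T,\lfloor|h|/3\rfloor)$. The resulting variables are centered and independent. By (5), they differ from the original ones with probability at most $Ce^{-c|h|^3}$. Hölder's inequality and the first bound finish the proof. ∎

The next lemma is the source of the threshold. Let $\tau_h$ maximize $B(y)-\bar\kappa(y-h)^2$ over $\mathbb R$.

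**Lemma 2.** *There is a universal constant $\nu\in(0,\infty)$ with the following property. Fix $h$. Let $\delta\downarrow0$, $T\to\infty$, $\kappa\to\bar\kappa$ and $\phi\log(1/\delta)\to\lambda\in[0,\infty]$. If $\lambda<\infty$, assume also that $\kappa'\to\bar\kappa$. Then*

$$\delta^{-1}E\{D_0(\delta)D_h'(\delta)\}\to\nu^2e^{-\lambda/\pi}P(\tau_0=\tau_h).$$

*Furthermore, $\int P(\tau_0=\tau_h)\,dh=q\bar\kappa^{-2/3}$ for a universal constant $q\in(0,\infty)$.*

*Proof.* Write $D=D_0(\delta)$, $D'=D_h'(\delta)$, $\tau=\tau_0$ and $\mathcal E=\{\tau_0=\tau_h\}$. In Steps 1–4 we assume $\lambda<\infty$, so that $\phi\to0$.

*Step 1: local coordinates.* Represent

$$B'=B\cos\phi+N\sin\phi,\qquad A'=A\cos\phi+A^\circ\sin\phi,$$

with $B,N,A,A^\circ$ independent Brownian motions. Move the time origin to $\tau$, and recenter $N,A,A^\circ$ there. Put

$$R(v)=B(\tau)-\bar\kappa\tau^2-B(\tau+v)+\bar\kappa(\tau+v)^2,\qquad \Xi=(R,N,A,A^\circ).$$

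Let $Q$ be a law under which $\tau$ and the four components of $\Xi$ are independent. Under $Q$, the variable $\tau$ is standard normal, $R$ is the norm of a two-sided three-dimensional Brownian motion, and the other components are Brownian motions.

Fix $K>2$. The law of $(\tau,\Xi|_{[-K,K]})$ is absolutely continuous with respect to its law under $Q$. Indeed, on $\{|\tau|\le K'-K\}$ this follows from (F2) and the Cameron–Martin theorem on $[-K',K']$, and we may let $K'\to\infty$. Thus convergence in $Q$-probability transfers to the actual law for functions of these variables.

We also need an independence property. Let $t_2\to0$ and $t_1/t_2\to0$. Let $V_1$ be a uniformly bounded function of $\Xi$ on $|v|\le t_1$. Let $V_2$ be a uniformly bounded function of $\tau$ and of $\Xi$ on $t_2\le|v|\le K$. For every fixed event $\mathcal A$,

$$E(V_1V_21_{\mathcal A})=E_Q(V_1)\,E(V_21_{\mathcal A})+o(1).\tag{6}$$

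To prove this, first work under $Q$. Given an underlying Brownian path up to time $t_1$, its value at $t_2$ has a conditional law whose expected total variation distance from the unconditional law tends to zero. By the Markov property, the inner and outer variables are asymptotically independent.

Next, the law of $(\tau,\Xi|_{[-K,K]})$ restricted to $\mathcal A$ has a $Q$-density. By martingale convergence and truncation, this density can be approximated in $L_1(Q)$ by bounded functions of $\tau$ and of $\Xi$ away from zero. Absorbing such a function into $V_2$ proves (6).

*Step 2: the probability that the maximizer survives.* By (5), (F6) and locally uniform convergence, the maximizers in $D$ converge in probability to $\tau_0$. Those in $D'$ converge to $\tau_h$.

Put $L=\log(1/\delta)$ and $\epsilon=L\delta$. Choose $\eta\to0$ so slowly that all these maximizers are within $\eta/2$ of their limits with probability tending to one. We may require that $\eta\ge1/L$ and that $\eta/\epsilon$ is a power of two. Define

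$$f^\circ=-R\cos\phi+N\sin\phi,\qquad \mathcal S=\{f^\circ(v)<0\text{ for all }\epsilon\le|v|\le\eta\}.$$

Work under $Q$ on $v>0$, and write $(R,-N)=\varrho(\sin\vartheta,\cos\vartheta)$ with $0<\vartheta<\pi$. Then $f^\circ<0$ exactly when $\vartheta<\pi-\phi$. Let $\alpha=\pi/(\pi-\phi)$ and

$$\mathcal N(v)=\varrho^{\alpha-1}\,\frac{\sin(\alpha\vartheta)}{\sin\vartheta}\,1(\vartheta<\pi-\phi).$$

The generator of $(R,N)$ maps a function $g$ to $\nabla^2(Rg)/(2R)$, and $\varrho^\alpha\sin(\alpha\vartheta)$ is harmonic in the upper half-plane. Hence $\mathcal N$, started at time $\epsilon$ and stopped when $\vartheta\ge\pi-\phi$, is a local martingale. The bound $0\le\mathcal N\le\alpha\varrho^{\alpha-1}$ makes it a martingale. It follows that

$$E_Q\mathcal N(\epsilon)=E_Q\{\mathcal N(\eta);\ f^\circ<0\text{ on }[\epsilon,\eta]\}.$$

By scaling, the law of $v^{-(\alpha-1)/2}\mathcal N(v)$ does not depend on $v$. This variable tends to one in $L_1$ as $\phi\to0$. So the one-sided survival probability is $(\epsilon/\eta)^{(\alpha-1)/2}+o(1)$.

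The two sides are independent, and $(\alpha-1)\log(\eta/\epsilon)\to\lambda/\pi$. Applying (6) with $V_1=1_{\mathcal S}$, $V_2=1$ and $t_2=\sqrt\eta$ gives

$$P(\mathcal E\cap\mathcal S)\to e^{-\lambda/\pi}P(\mathcal E).\tag{7}$$

*Step 3: near ties are unlikely.* Let $\Lambda_r^\pm$ be the maximum of $f^\circ$ over $\pm[r,2r]$. We claim that

$$Q(|\Lambda_r^\pm|\le x)\le Cx/\sqrt r.$$

By scaling, take $r=1$. The density of $R(1)$ is proportional to $y^2e^{-y^2/2}$. Given $R(1)=y$, the law of $R(1+\cdot)$ on $[0,1]$ has density at most $|y+w(1)|/y$ with respect to that of $y+w$, where $w$ is a Brownian motion.

For fixed $w$ and $N$, the event in question confines $y$ to an interval of length $2x/\cos\phi$. On that interval the product of the two densities is at most $C\{1+|w(1)|\}$. This proves the claim.

Sum over $r=\epsilon,2\epsilon,\dots,\eta/2$. Outside an event of $Q$-probability $O(L^{-1/4}+\eta^{1/4})$,

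$$|\Lambda_r^\pm|>(\delta r)^{1/4}+r^{3/4}\quad\text{for all these }r.\tag{8}$$

*Step 4: the two increments either agree or decouple.* Let $f$ be the function maximized in $M_h'(0)$, written in local coordinates and normalized by $f(0)=0$. Then $f-f^\circ$ is a quadratic determined by $\tau$, and it is bounded by $C(1+|\tau|)|v|$ on $[-1,1]$. Also,

$$D'=\max\mathcal T_\delta[f,A']-\max f+\kappa'\delta^2.\tag{9}$$

Define

$$\xi=\delta^{-1/2}\max_{|v|\le\delta\sqrt L}\mathcal T_\delta[-R,A](v).$$

Under $Q$, almost surely $R(v)\ge|v|^{1/3}$ for large $|v|$, while $A(v-1)-A(v+1)=O(\sqrt{\log|v|})$. Hence $\xi_\infty=\max_{\mathbb R}\mathcal T_1[-R,A]$ is attained. By scaling, $\xi$ converges in $Q$-law to $\xi_\infty$. By (6), the same holds under the actual law.

On $|v|\le3\epsilon$, both $f+R$ and $A'-A$ are uniformly $O_p(\phi\sqrt\epsilon+\epsilon)=o_p(\sqrt\delta)$. Therefore

$$\max_{|v|\le2\epsilon}f=o_p(\sqrt\delta),\qquad \max_{|v|\le2\epsilon}\mathcal T_\delta[f,A']=\sqrt\delta\,\{\xi+o_p(1)\}.\tag{10}$$

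We now distinguish three cases, each up to an event of vanishing probability. In (8), the term $r^{3/4}$ absorbs $f-f^\circ$, because $r\le\eta\to0$.

*On $\mathcal E\cap\mathcal S$.* By (8), $f(v)\le-(\delta|v|/2)^{1/4}$ for $\epsilon\le|v|\le\eta$. Brownian scaling gives

$$\sup_{|v|\ge\epsilon}\frac{|A'(v-\delta)-A'(v+\delta)|}{(\delta|v|)^{1/4}}=o_p(1).$$

Both functions in (9) are therefore below $-cL^{1/4}\sqrt\delta$ on $2\epsilon\le|v|\le\eta/2$. Their maximizers lie in $|v|\le\eta/2$, so (10) gives $D'/\sqrt\delta=\xi+o_p(1)$. The same argument with $\phi=0$ and $h=0$ gives $D/\sqrt\delta=\xi+o_p(1)$ on the whole space.

*On $\mathcal E\setminus\mathcal S$.* Some $\Lambda_r^\pm$ is nonnegative, so (8) gives $\max f\ge L^{1/4}\sqrt\delta$. Since $D'=O_p(\sqrt\delta)$ by Lemma 1, the other maximum in (9) is at least $L^{1/4}\sqrt\delta/2$. By (10), both maximizers lie outside $|v|\le2\epsilon$.

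*On $\mathcal E^c$.* Both maximizers converge to $\tau_h-\tau_0\ne0$, so they again lie outside $|v|\le2\epsilon$.

Let $\zeta$ be $\delta^{-1/2}$ times the right side of (9), with both maxima restricted to $\epsilon\le|v|\le K-1$. Outside $\{|\tau_h-\tau_0|\ge K-1\}$ we have shown that

$$D'/\sqrt\delta=\xi1_{\mathcal E\cap\mathcal S}+\zeta1_{(\mathcal E\cap\mathcal S)^c}+o_p(1).$$

The variable $\xi$ depends only on $|v|\le2\delta\sqrt L$. The pair $(\zeta,\mathcal S)$ depends only on $\tau$ and on $\epsilon/2\le|v|\le K$. Thus (6) applies. Let $\chi$ be truncation at a fixed level, apply (6), and then let $K\to\infty$. This gives

$$\begin{aligned}E\{\chi(D/\sqrt\delta)\chi(D'/\sqrt\delta)\}={}&E_Q\{\chi(\xi_\infty)^2\}\,P(\mathcal E\cap\mathcal S)\\&+E_Q\{\chi(\xi_\infty)\}\,E\{\chi(D'/\sqrt\delta);(\mathcal E\cap\mathcal S)^c\}+o(1).\end{aligned}$$

The fourth-moment bound of Lemma 1 allows us to remove the truncation. It also gives $E_Q\xi_\infty=\lim ED/\sqrt\delta=0$ and $\nu^2:=E_Q\xi_\infty^2<\infty$. Since $\xi_\infty\ge\mathcal T_1[-R,A](0)$ is unbounded above, $\nu>0$. Now (7) proves the limit for finite $\lambda$.

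*Step 5: the remaining assertions.* Suppose that $\lambda=\infty$. Fix $\lambda_1<\infty$ and put $\phi_1=\lambda_1/L$, so that eventually $\phi_1\le\phi$. Let $D_{[k]}$ be the chaos components of $D$. By (F5) and the Cauchy–Schwarz inequality,

$$(EDD')^2\le E(D'^2)\sum_{k\ge1}(\cos\phi_1)^kED_{[k]}^2.$$

The finite case, with $h=0$ and equal curvatures, shows that the sum is $\delta\{\nu^2e^{-\lambda_1/\pi}+o(1)\}$. Letting $\lambda_1\to\infty$ gives $EDD'=o(\delta)$.

The form $q\bar\kappa^{-2/3}$ follows by Brownian scaling, and $q<\infty$ by (5). Finally, $R(v)/|v|\to\infty$ both as $|v|\to\infty$ and as $v\to0$. The second limit follows from Step 1, time inversion and transience of the Bessel process. Hence $\inf_{v\ne0}R(v)/|v|>0$ almost surely. The event $\tau_h=\tau_0$ occurs whenever this infimum exceeds $2\bar\kappa|h|$, so $q>0$. ∎

### Proof of Theorem 1

Write $\widetilde O(x_n)$ for a quantity bounded by $x_n\log^Cn$ with probability tending to one, simultaneously over the variables under discussion.

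Rescaling a weight vector does not change the estimates. We therefore normalize so that $\sum_ia_i^j=\sum_i(a_i^j)^2=m_j$. The nonzero weights then lie in $[1/\log n,\log n]$. We omit $j$ when possible, and put

$$b=\beta-\beta_0,\qquad \sigma^2=\theta_0(1-\theta_0),\qquad \kappa_0=\theta_0'/(2\sigma).$$

*Step 1: a joint Gaussian coupling.* Group the observations by their pattern $(a_i^1,\dots,a_i^J)$. There are at most $(1+\log n)^J$ groups. Encode $(Z,\Delta,U)$ by one uniform variable, in such a way that fixing $Z$ and $\Delta$ and requiring $U\le u$ gives an interval. Apply (F1) independently in each group.

By the modulus of continuity of the bridges, the weighted count of observations with given $(Z,\Delta)$ and with $U$ in an interval of length $d$ differs from its mean by

$$\widetilde O(\sqrt{nd}+1).\tag{11}$$

Integration by parts also gives

$$-\sum_ia_i^j\{\Delta_i-\theta_0(U_i)\}1(Z_i=z,\ U_i\le u)=\sqrt{m_j/2}\int_0^u\sigma\,dW_z^j+\widetilde O(1).\tag{12}$$

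The Gaussian processes on the right have the covariances of the sums on the left. Thus the $W_z^j$ are standard Brownian motions, independent for different $z$, with $\operatorname{corr}(W_z^j,W_z^k)=\cos\phi_{jk}$.

*Step 2: localization.* For fixed $b$, (2) is maximized by the weighted isotonic regression of $\Delta$ on $U+bZ$. The set where this fit exceeds $t$ maximizes $\sum a_i(\Delta_i-t)$ among upper sets of the index [24].

Let $u_t\in[0,1]$ minimize $|\theta_0(u)-t|$, and let $e_t$ be the minimum value. The Bernoulli log-likelihood has derivative $(\Delta-t)/\{t(1-t)\}$ in $t$. Hence the profile log-likelihood, minus the log-likelihood at the truth, is

$$\ell(b)=\int_0^1\frac{\max_vH(t,b,v)}{t(1-t)}\,dt,$$

where

$$H(t,b,v)=\sum_ia_i(\Delta_i-t)\{1(U_i+bZ_i>v)-1(U_i>u_t)\}.$$

Let $v_z$ be the point of $[0,1]$ nearest to $v-bz$, and put $d=\sum_z|v_z-u_t|$. Then $EH=-(m/2)\sum_z\int_{u_t}^{v_z}(\theta_0-t)$. By (11),

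$$H\le-cn(d^2+e_td)+\widetilde O(\sqrt{nd}+1).\tag{13}$$

First consider the levels with $e_t>0$. An extreme choice of $v$ gives $H=0$, so every maximizer satisfies

$$d=\widetilde O\big(\min\{n^{-1/3},\,(ne_t^2)^{-1}\}\big).\tag{14}$$

It follows that $0\le\max H=\widetilde O(\min\{n^{1/3},e_t^{-1}\})$.

For $t\le\theta_0(0)/2$, the observations below a maximizing $v$ have total weight $\widetilde O(1)$, so $\max H=\widetilde O(t)$. Likewise, $\max H=\widetilde O(1-t)$ for $t\ge\{1+\theta_0(1)\}/2$. Altogether, the levels with $e_t>0$ contribute $\widetilde O(1)$ to $\ell(b)$, uniformly in $b$.

At the other levels, (13) gives $H\le-cnd^2+\widetilde O(n^{1/3})$. If $u_t\in[1/3,2/3]$, then $d\ge\min(2|b|,1/3)$. Since $\ell(0)\ge0$, we conclude that $|\widehat b|\le b_n:=n^{-1/3}\log^Cn$ with probability tending to one.

For $|b|\le b_n$ and $e_t=0$, comparison with $v=u_t$ gives $|\max H|=\widetilde O(n^{1/3})$. Then (13) shows that (14) holds at these levels too.

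Choose an integer $T\ge2n^{1/3}b_n$, of the order of a power of $\log n$, such that $Tn^{-1/3}$ exceeds the bound in (14). Levels with $e_t=0$ and $u_t$ within $2Tn^{-1/3}$ of an endpoint contribute $\widetilde O(1)$. At the remaining levels we may restrict the maximum to $|v-u_t|\le Tn^{-1/3}$.

*Step 3: reduction to Brownian maxima.* At such a level, put $u=u_t$ and $v=u+y$. Split $\Delta_i-t$ into $\Delta_i-\theta_0(U_i)$ and $\theta_0(U_i)-t$. Use (12) for the first part, and (11) with a Taylor expansion for the second. This gives

$$H=\sqrt m\,\sigma(u)\{B_b(u+y)-B_0(u)\}-\tfrac m2\theta_0'(u)(y^2+b^2)+\widetilde O(1).$$

To check the remainder, note that the window has width $w=\widetilde O(n^{-1/3})$. Freezing $\sigma$ and replacing counts by their means each cost $\widetilde O(\sqrt n\,w^{3/2})$, by integration by parts. The Taylor remainder is $O(nw^3)$.

Now use $dt/\{t(1-t)\}=\theta_0'\,du/\sigma^2$, and rescale time by $n^{1/3}$ and the Brownian motions by $n^{1/6}$. Uniformly over $|s|\le n^{4/9}b_n$,

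$$n^{-1/9}\{\ell_j(sn^{-4/9})-\ell_j(0)\}=F_j(s)-2\frac{m_j}{n}s^2\int_0^1\kappa_0^2+o_p(1),\tag{15}$$

where

$$F_j(s)=2n^{-1/9}\int_{2T}^{n^{1/3}-2T}\kappa_j(x)D_x^j(sn^{-1/9})\,dx,\qquad \kappa_j(x)=\sqrt{m_j/n}\ \kappa_0(xn^{-1/3}).$$

Here $D_x^j$ is built from the rescaled $W_\pm^j$, with curvature $\kappa_j(x)$.

*Step 4: the limit process.* For fixed $s\ne0$, put $\delta=|s|n^{-1/9}$. Then $\phi_{jk}\log(1/\delta)\to\lambda_{jk}/9$. In the double integral for the covariance, substitute $x=n^{1/3}u$ and $x'=x+h$. Lemma 1 provides a dominating function, and Lemma 2 gives

$$V_{jk}(s):=EF_j(s)F_k(s)\to4\nu^2q\,(r_jr_k)^{1/3}|s|\,e^{-\lambda_{jk}/(9\pi)}\int_0^1\kappa_0^{4/3}.\tag{16}$$

The increments of $(F_1,\dots,F_J)$ are jointly invariant under translation and reflection of $s$. A reflection exchanges any two intervals of equal length. So the covariance of an increment of $F_j$ and an increment of $F_k$ is symmetric in the two intervals: first for equal lengths, and then for all lengths by additivity and continuity. Consequently,

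$$EF_j(s)F_k(s')=\tfrac12\{V_{jk}(s)+V_{jk}(s')-V_{jk}(s-s')\}.$$

The limiting covariances are therefore those of a Brownian motion with correlations (3).

Divide the range of integration into blocks of length $4T$, the last possibly shorter. For $|s|\le Tn^{1/9}$, the block contributions to $F_j(s)$ are centered and jointly 1-dependent. By Lemma 1, each has $L_4$ norm at most $CTn^{-1/6}|s|^{1/2}$. For fixed $s$, their third absolute moments sum to $O(T^2n^{-1/6})$. Applying (F3) to linear combinations gives convergence of the finite-dimensional distributions.

For $|s|\le n^{1/9}$, the covariance bound of Lemma 1 shows that the block variances sum to at most $C|s|$. Treating odd and even blocks separately gives

$$EF_j(s)^4\le Cs^2(1+T^3n^{-1/3})\le Cs^2.$$

For $|s|\le Tn^{1/9}$, the $L_4$ bound alone gives $EF_j(s)^4\le CT^2s^2$. By stationarity of the increments and (F4), the processes converge jointly on compact sets.

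It remains to show that $\widehat s=n^{4/9}\widehat b$ is tight. Suppose that $R/2<|\widehat s|\le R$ with $R$ large, and that the remainder in (15) is at most one. Then $F_j$ exceeds $cR^2$ somewhere on $|s|\le\min(R,n^{4/9}b_n)$. By (F4), this has probability at most $CR^{-6}$, with an extra factor $T^2$ only when $R>n^{1/9}/2$. Summing over dyadic $R$ proves tightness.

By (F6) and the argmax theorem [25], the maximizers of (15) converge jointly to those of the limit. Brownian scaling gives $n^{4/9}\widehat b_j\to r_j^{-4/9}c_0S_j$ jointly in distribution, where

$$c_0^3=\nu^2q\,\frac{\int_0^1\kappa_0^{4/3}}{\big(\int_0^1\kappa_0^2\big)^2}.$$

This scaling preserves (3), because correlated coordinates have equal $r_j$. ∎

### Proof of Theorem 2

We first bound the fitted scores at observations with $a_i>0$. If $t$ lies strictly between $\widehat\pi_i$ and $\theta_0(U_i)$, then the fitted and true level sets disagree at observation $i$. Hence $|U_i-u_t|$ satisfies the bound (14).

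If $n^{-1/2}\le U_i\le1-n^{-1/2}$, this forces $e_t=\widetilde O(n^{-1/4})$, and so $|t-\theta_0(U_i)|=\widetilde O(n^{-1/4})$. By (11), the gaps between observations with a given $Z$ are $\widetilde O(1/n)$. Monotonicity now gives

$$|\widehat\theta(u+\widehat bz)-\theta_0(u)|=\widetilde O(n^{-1/4}),\qquad 2n^{-1/2}\le u\le1-2n^{-1/2}.\tag{17}$$

The observations with $\widehat\pi_i\le\theta_0(0)/2$ have total weight $\widetilde O(1)$. Each fitted value is a weighted block mean of $\Delta$. Therefore the smallest positive fitted value $\theta_{\min}$ satisfies $1/\theta_{\min}=\widetilde O(1)$.

Put $\widehat w=1/\max(\widehat\theta,\theta_{\min})$. This function is monotone and $\widetilde O(1)$, and it equals $1/\widehat\pi_i$ whenever $\Delta_i=1$. The observations excluded from (17) carry a fraction $\widetilde O(n^{-1/2})$ of the weight. Hence the least squares equations converge to their nonsingular population version, and the coefficients of $\widehat\psi$ converge in probability to those of $\psi^*$.

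Let $\mathbb P_a$ be the weighted empirical mean, and let $\mathbb P$ be expectation with the fitted functions held fixed. Write the conditional mean of $Y-\widehat\psi(X)$ given $(U,Z)$ as $g_0(U)+Zg_1(U)$. Both functions have $C^1$ norm $O_p(1)$. Put $\varphi(t)=g_0(u_t)$, which is Lipschitz.

The weighted sum of $\Delta\widehat w-1$ vanishes on every isotonic block with a positive fitted value. The zero block has weight $\widetilde O(1)$. Thus

$$\widehat\mu=\mathbb P_aY+\mathbb P_a\big[(\Delta\widehat w-1)\{Y-\widehat\psi-\varphi(\widehat\pi)\}\big]+\widetilde O(1/n),$$

where $\widehat w$ is evaluated at $U+\widehat bZ$.

For any fixed bounded function $f$ of an observation, symmetrization and Lévy's inequality give

$$\sup_{u,z}\big|(\mathbb P_a-\mathbb P)\{f\,1(Z=z,U\le u)\}\big|=O_p(n^{-1/2}).$$

For each $z$, the functions $\widehat w$, $\varphi(\widehat\pi)$ and their product have supremum and variation $\widetilde O(1)$ in $u$. Integration by parts therefore lets us replace $\mathbb P_a$ by $\mathbb P$ at a cost of $\widetilde O(n^{-1/2})$.

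By (17), $\mathbb P[(\theta_0\widehat w-1)\{g_0-\varphi(\widehat\pi)\}]=\widetilde O(n^{-1/2})$. We are left with

$$\widehat\mu-\mu=\frac12\int_0^1\theta_0(u)g_1(u)\{\widehat w(u+\widehat b)-\widehat w(u-\widehat b)\}\,du+\widetilde O(n^{-1/2}).$$

Extend $w_0=1/\theta_0$ smoothly to a neighborhood of $[0,1]$. Replacing $\widehat w$ by $w_0$ in the integral term gives

$$\widehat b\int_0^1\theta_0g_1w_0'+O_p(\widehat b^2)=-\Gamma\widehat b+o_p(n^{-4/9}).$$

After a change of variables, the replacement error is the integral of $\widehat w-w_0$ against a kernel with supremum $O_p(1)$ and $L_1$ norm $O_p(|\widehat b|)$. By (17), $\widehat w-w_0=\widetilde O(n^{-1/4})$ on the support of this kernel, except on a set of length $O(n^{-1/2})$, where it is $\widetilde O(1)$. The error is therefore $\widetilde O(n^{-1/4}|\widehat b|+n^{-1/2})=o_p(n^{-4/9})$.

This proves the expansion. The joint limit follows from Theorem 1, since $(S_j)$ and $(-S_j)$ have the same law. ∎

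### Proof of Corollary 1

Replacement gives $m_1=m_2=n$ and $\cos\phi_{12}=1-p_n$, so $\lambda_{12}=\sqrt{2t}$. Deletion gives $m_2/n\to1$ and $\sin^2\phi_{12}=p_n$, so $\lambda_{12}=\sqrt t$. Theorem 2 yields the limits.

Let $\rho$ be the correlation of $\mathbb W_1$ and $\mathbb W_2$. By (F5), the covariance of $\arctan S_1$ and $\arctan S_2$ increases strictly from zero to their common variance as $\rho$ goes from zero to one. Hence $S_1$ and $S_2$ are independent exactly when $\rho=0$, and almost surely equal exactly when $\rho=1$. Passing to subsequences along which $p_n\log^2n$ converges in $[0,\infty]$ proves (a) and (b). ∎

### Proof of Theorem 3

Let $v_k$ be the variance of the component of order $k$ in the Hoeffding decomposition of $G_n$. Then $\inf_{V\in\mathcal H_d}E(G_n-V)^2=\sum_{k>d}v_k$.

Fix $t\in(0,\infty)$. Replace each observation independently with probability $p=t/\log^2n$, and let $\widetilde G_n$ be the new value of the statistic. Conditioning on the replaced set and applying Corollary 1 gives

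$$\sum_{k\ge1}(1-p)^kv_k=\operatorname{cov}(G_n,\widetilde G_n)\to\Psi(t):=\operatorname{cov}\{g(c_1S_1),g(c_1S_2)\}.$$

By (F5), $\Psi(t)\to0$ as $t\to\infty$. As $t\to0$, it tends to $\Psi(0)=\lim\operatorname{var}(G_n)$, which is positive by (F6).

If $d_n=o(\log^2n)$, then $(1-p)^{d_n}\to1$, so $\limsup\sum_{1\le k\le d_n}v_k\le\Psi(t)$. Let $t\to\infty$.

If $d_n/\log^2n\to\infty$, then $(1-p)^{d_n}\to0$, so $\limsup\sum_{k>d_n}v_k\le\Psi(0)-\Psi(t)$. Let $t\to0$. ∎

### Proof of Corollary 2

Multinomial bootstrap weights are at most $\log n$ with probability tending to one. They satisfy $\sum_i(a_i^j)^2/n\to2$ and, for $j\ne k$, $\sum_ia_i^ja_i^k/n\to1$ in probability. Thus each replicate has $m_j/n\to1/2$.

The cosine of the angle between two replicates tends to $1/2$. Between a replicate and the original sample it tends to $1/\sqrt2$. All off-diagonal $\lambda_{jk}$ are therefore infinite, and Theorem 2 gives the joint limit.

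Let $H_n$ and $H_\infty$ be the two distribution functions in (4). The limit for one replicate gives $EH_n(x)\to H_\infty(x)$. The limit for two replicates gives $EH_n(x)^2\to H_\infty(x)^2$. Hence $H_n(x)\to H_\infty(x)$ in probability, and the convergence is uniform because $H_\infty$ is continuous.

By (F6), $H_\infty$ is strictly increasing and symmetric about zero. So every quantile of $H_n$ converges in probability to the corresponding quantile of $H_\infty$. This proves (a)–(c). ∎

## References

1. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 1994; 89: 846–866.
2. Qin J, Yu T, Li P, Liu H, Chen B. Using a monotone single-index model to stabilize the propensity score in missing data problems and causal inference. *Statistics in Medicine* 2019; 38: 1442–1458.
3. Cosslett SR. Distribution-free maximum likelihood estimator of the binary choice model. *Econometrica* 1983; 51: 765–782.
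4. Murphy SA, van der Vaart AW, Wellner JA. Current status regression. *Mathematical Methods of Statistics* 1999; 8: 407–425.
5. Groeneboom P, Hendrickx K. Current status linear regression. *Annals of Statistics* 2018; 46: 1415–1444.
6. Balabdaoui F, Groeneboom P. Profile least squares estimators in the monotone single index model. arXiv:2001.05454.
7. van der Laan L, Lin Z, Carone M, Luedtke A. Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
8. Abrevaya J, Huang J. On the bootstrap of the maximum score estimator. *Econometrica* 2005; 73: 1175–1204.
9. Sen B, Banerjee M, Woodroofe M. Inconsistency of bootstrap: the Grenander estimator. *Annals of Statistics* 2010; 38: 1953–1977.
10. Bühlmann P, Yu B. Analyzing bagging. *Annals of Statistics* 2002; 30: 927–961.
11. Banerjee M, Durot C, Sen B. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics* 2019; 47: 720–757.
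12. Benjamini I, Kalai G, Schramm O. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 1999; 90: 5–43.
13. Bordenave C, Lugosi G, Zhivotovskiy N. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probability Theory and Related Fields* 2020; 177: 1103–1135.
14. Warren J. Splitting: Tanaka's SDE revisited. arXiv:math/9911115.
15. Asmussen S, Glynn P, Pitman J. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Annals of Applied Probability* 1995; 5: 875–896.
16. Spitzer F. Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society* 1958; 87: 187–197.
17. Komlós J, Major P, Tusnády G. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 1975; 32: 111–131.
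18. Denisov IV. A random walk and a Wiener process near a maximum. *Theory of Probability and Its Applications* 1984; 28: 821–824.
19. Imhof JP. Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *Journal of Applied Probability* 1984; 21: 500–510.
20. Chen LHY, Shao QM. Normal approximation under local dependence. *Annals of Probability* 2004; 32: 1985–2028.
21. Billingsley P. *Convergence of Probability Measures*, 2nd ed. 1999. Wiley, New York.
22. Janson S. *Gaussian Hilbert Spaces* 1997. Cambridge University Press, Cambridge.
23. Groeneboom P. Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields* 1989; 81: 79–109.
24. Robertson T, Wright FT, Dykstra RL. *Order Restricted Statistical Inference* 1988. Wiley, Chichester.
25. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes* 1996. Springer, New York.
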